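# SHARP REGRET BOUNDS FOR BATCHED COMBINATORIAL SEMI-BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider stochastic combinatorial semi-bandits with $m$ base arms, super arms of size at most $k$, horizon $T$, and $M$ batches. With $O(\log\log T)$ batches, Anonymous (2026) obtained regret $\widetilde O(\sqrt{mkT})$ plus an initialization term that can be of order $k\sqrt{mT}$. We propose `PD-BC`, which works for every $M$ and needs only Lipschitz rewards. With the same number of batches, its regret is $O(\sqrt{mkT\log(em/k)})$, with no initialization term. With $O(\sqrt{\log(em/k)})$ further batches, it attains the minimax rate $O(\sqrt{mkT})$. We also prove a lower bound for adaptive grids that matches our regret–batch tradeoff up to a universal constant when $k$ is large. In particular, $O(\log\log T)$ batches do not suffice for the minimax rate, even with linear rewards.

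## 1 INTRODUCTION

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly plays a feasible set of at most $k$ out of $m$ base arms and observes the outcomes of the arms it played. With linear rewards and immediate feedback, the minimax regret is $\Theta(\sqrt{mkT})$ (Audibert et al., 2014; Kveton et al., 2015). In the batched problem, feedback arrives only $M$ times.

The closest result is the algorithm `SE-BC` of Anonymous (2026). For monotone $\kappa$-Lipschitz rewards with range $\Delta_{\max}$, it uses $\lceil\log_2\log_2T\rceil+1$ batches. With probability $1-\delta$, its regret is

$$O\Big(\sqrt{mT\log(2k)}\,\big(\Delta_{\max}+\kappa\sqrt{k\log(mT/\delta)}\,\log\log T\big)\Big).$$

For linear rewards $\Delta_{\max}=k$, so the first term exceeds the minimax rate by at least a factor $\sqrt k$. The second term carries three logarithmic factors. This leaves two questions:

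*What is the optimal regret with $M$ batches, up to a constant factor?*

*Do $O(\log\log T)$ batches suffice for regret $O(\sqrt{mkT})$?*

We answer the first question for large $k$, and the second in the negative. Write $d=m/k$ and $L=\log(ed)$. Our contributions are as follows.

- We bound the regret of `PD-BC` for all $m,k,T,M$, without assuming monotonicity. With the batch budget of `SE-BC`, the bound is $O(\kappa\sqrt{mkT\log(ed/\delta)})$. Another $\lceil\sqrt L\rceil$ batches give expected regret $O(\kappa\sqrt{mkT})$.
- We prove a matching lower bound for large $k$. When $k$, $m/k$ and $T$ are all polynomial in $m$, it shows that regret $O(\sqrt{mkT})$ requires $\Omega(\log^{1/3}T)$ batches.
- For linear rewards, we implement `PD-BC` in polynomial time with a linear optimization oracle.

The upper bound replaces elimination by designs that pay a price for relying on poorly measured arms. The lower bound hides the optimal super arm behind a chain of keys, of which each batch reveals only one. Table 1 summarizes the comparison.

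**Table 1:** Expected regret up to constants, with $\kappa=1$ and $M_T=\lceil\log_2\log_2T\rceil+1$.

| Rewards | Algorithm / Result | Regret | Batches |
|---|---|---|---|
| Linear | `AROQ-CMAB` (Kim et al., 2025) | $\sqrt{mkT\log T}\log\log T$ | $O(m\log\log T)$ |
| Linear | `SROQ-CMAB` (Kim et al., 2025) | $k\sqrt{mT\log T\log\log T}$ | $O(\log\log T)$ |
| Monotone, Lipschitz | `SE-BC` (Anonymous, 2026) | $\sqrt{mT\log 2k}\,(\Delta_{\max}+\sqrt{k\log mT}\log\log T)$ | $M_T$ |
| Lipschitz | `PD-BC` | $\sqrt{mkTL}$ | $M_T$ |
| Lipschitz | `PD-BC` | $\sqrt{mkT}$ | $M_T+\lceil\sqrt L\rceil$ |
| Linear, large $k$ | Lower bound (Theorem 2) | $\sqrt{mkT}$ | $\Omega(\log\log\frac{T}{dL}+\sqrt L)$ |

## 2 RELATED WORK

Chen et al. (2013) formulated CMAB with nonlinear rewards. For linear rewards, Kveton et al. (2015) proved regret $O(\sqrt{mkT\log T})$ and the lower bound $\Omega(\sqrt{mkT})$. Mirror descent attains the latter (Audibert et al., 2014). Ye et al. (2025) adapted MOSS (Audibert & Bubeck, 2009) to obtain $O(\sqrt{mkT}\log k)$ under a cardinality constraint. These methods update after every round.

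For ordinary batched bandits, Perchet et al. (2016) and Gao et al. (2019) identified the exponent $1/(2-2^{1-M})$ of $T$. Our schedule reweights their grid, and our lower bound uses the crossing argument of Gao et al. In best-arm identification, Agarwal et al. (2017) showed that the logarithmic cost of non-adaptive sampling decays as an iterated logarithm in the number of rounds. The corresponding decay in our problem is only inversely proportional to the number of spare batches.

For batched CMAB, Kim et al. (2025) and Anonymous (2026) gave the bounds in Table 1. Our exploration bonus comes from log-barrier designs (Agarwal et al., 2014; Simchi-Levi & Xu, 2022). Qin & Zhang (2026) applied such designs to semi-bandits and computed them by a Frank–Wolfe method. Our price is related to variance penalization in off-policy learning (Swaminathan & Joachims, 2015). The hard instance borrows duplicated arms from Kveton et al. (2015), its layered form from pointer chasing (Nisan & Wigderson, 1993), and secret sharing by random linear codes from Chen et al. (2007).

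## 3 PROBLEM SETTING

### 3.1 Stochastic CMAB with batched semi-bandit feedback

The learner knows a nonempty family $\mathcal I\subseteq2^{[m]}$ of super arms of size at most $k\le m$. The outcomes $Z(t)\in[0,1]^m$ are independent of the learner's randomness and satisfy $\mathbb E[Z(t)\mid Z(1),\dots,Z(t-1)]=\mu$ for an unknown $\mu$. Coordinates may be arbitrarily correlated.

An $M$-batch policy has endpoints $0=t_0\le t_1\le\dots\le t_M=T$. It chooses $t_b$ and the super arms $S_t$ for $t_{b-1}<t\le t_b$ using only the feedback of earlier batches. After round $t_b$, it observes $Z_i(t)$ for these rounds and all $i\in S_t$. The grid is *static* if it is fixed in advance.

### 3.2 Assumption and Regret

The expected reward of $S$ is $r_\mu(S)$, where the function $r$ is known.

**Assumption 1** (Additive smoothness). For all $S\in\mathcal I$ and $\theta,\theta'\in[0,1]^m$, we have $|r_\theta(S)-r_{\theta'}(S)|\le\kappa\sum_{i\in S}|\theta_i-\theta'_i|$.

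Linear rewards $r_\theta(S)=\sum_{i\in S}\theta_i$ satisfy this with $\kappa=1$. Fix an optimal super arm $S^\star$ and let

$$\operatorname{gap}(S)=r_\mu(S^\star)-r_\mu(S),\qquad R(T)=\sum_{t=1}^T\operatorname{gap}(S_t).$$

Anonymous (2026) assumes $r_\mu(S^\star)\ge0$ and compares with $\alpha r_\mu(S^\star)$ for some $\alpha\le1$. That pseudo-$\alpha$-regret is at most $R(T)$, so our upper bounds apply to it. Like `SE-BC`, our algorithm may scan $\mathcal I$ when rewards are nonlinear.

Throughout, $\gamma_H=(2-2^{1-H})^{-1}=\frac12+\frac1{2^{H+1}-2}$. Implicit constants are universal unless stated otherwise.

## 4 HIGH LEVEL IDEAS

Suppose each arm has $n$ samples. A fixed super arm is then estimated to accuracy $k/\sqrt n$. The empirically best one can be overestimated by $k\sqrt{L/n}$, because it may consist of the luckiest $k$ arms. Removing the logarithm means removing this selection bias.

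A distribution over super arms suffers little bias if it uses each arm roughly in proportion to its number of samples. We therefore charge a price for using an arm more heavily, capped at order $\sqrt{L/n}$. The regret of the best priced distribution is governed by the prices of the arms in $S^\star$.

An arm is expensive only if the distribution uses it heavily. Playing that distribution for a short batch then collects many samples of the arm and lowers its future price. Over $J$ such steps, the prices of any one arm sum to $O((J+\sqrt L)/\sqrt n)$. The average of the $J$ distributions therefore loses a factor $1+\sqrt L/J$ in place of $\sqrt L$.

This slow decay is unavoidable. Our hard instance has $M$ layers, and the good arms of each layer encode a key to the next. Without its key, a layer looks like independent noise, so the learner cannot tell which estimates deserve another look. Once the key is known, checking those estimates takes one more batch.

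## 5 MAIN RESULTS

### 5.1 The Proposed Algorithm

The inputs are $T$, a batch budget $M$, a number of phases $H\in[M]$, and $\delta\in(0,1/2]$. We divide the rewards by $\kappa$, so that $\kappa=1$. Set

$$s=\sqrt{3\log(2/\delta)},\qquad \ell=\sqrt{3L},\qquad \Lambda=s+\frac{\ell}{M-H+1},\qquad A=d\Lambda^2.$$

**Batch Length.** Appendix A.4 shows how to adjust the inputs so that

$$T\ge64A,\qquad M-H\le\ell,\qquad 2^{H-1}\le\log_2(T/A).\tag{1}$$

Let $b_h=16^{h-H}A\,(T/A)^{\gamma_H/\gamma_h}$ for $h\in[H]$. For $h<H$, let

$$J_h=1+\lfloor(M-H)2^{h-H}\rfloor,\quad B_h=J_h\lceil b_h/J_h\rceil,\quad n_h=B_h/d,\quad \Lambda_h=s+\ell/J_h.$$

**Pruning and Designs.** Let $\theta^0=(\frac12,\dots,\frac12)$. Delete each $S$ with $r_{\theta^0}(S)<\max_{S'}r_{\theta^0}(S')-k$. Since $|r_\mu-r_{\theta^0}|\le k/2$, the optimum survives and every survivor has gap at most $2k$. We ignore base arms that lie in no survivor, and keep $d$ unchanged.

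A *design* $\pi$ is a distribution on the survivors. Write $p_i(\pi)=\mathbb P_{S\sim\pi}(i\in S)$, $y_i(\pi)=d\,p_i(\pi)$, and $\operatorname{gap}(\pi)=\mathbb E_{S\sim\pi}\operatorname{gap}(S)$. To play $\pi$ is to draw a fresh super arm from it in each round. The initial design $\bar\pi_0$ satisfies

$$\sum_{i\in S}1/y_i(\bar\pi_0)\le2k\quad\text{for every survivor }S.\tag{2}$$

**Balanced Designs.** Let $\pi_t$ be the design played in round $t$, and let $\nu_{t,i}=\sum_{t'\le t}p_i(\pi_{t'})$. Let $\widehat\mu_{t,i}$ be the empirical mean of arm $i$ after round $t$, or $\frac12$ if the arm is unobserved. At a batch endpoint $t$ in phase $h$, set $x_i=\nu_{t,i}/n_h$ and define

$$w_i(y)=\frac{\min\{y/x_i,\ \ell\}}{\sqrt{x_i}},\qquad u_i(y)=\frac{12\Lambda_h}{y}-\frac{2s}{x_i}-w_i(y).$$

Here $w_i$ is the price, and $12\Lambda_h/y$ is an exploration bonus. A design with marginals $p_i=y_i/d>0$ is *balanced* if every survivor $S$ satisfies

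$$\sqrt{n_h}\,r_{\widehat\mu_t}(S)+\sum_{i\in S}u_i(y_i)\le\sqrt{n_h}\,\mathbb E_{S'\sim\pi}r_{\widehat\mu_t}(S')+\sum_ip_iu_i(y_i)+k.\tag{3}$$

Such designs exist by Proposition 2. Appendix C computes them efficiently for linear rewards.

**Algorithm 1** `PD-BC`: **P**essimistic **D**esigns for **B**atched **C**MAB

1. Prune $\mathcal I$ and compute $\bar\pi_0$.
2. For $h=1,\dots,H-1$:
   - Play $\bar\pi_{h-1}$ for one batch of $B_h$ rounds.
   - For $j=1,\dots,J_h$, compute a balanced design $\pi^j$ from all feedback so far. If $j<J_h$, play it for one batch of $B_h/J_h$ rounds.
   - Set $\bar\pi_h=J_h^{-1}\sum_j\pi^j$.
3. Play $\bar\pi_{H-1}$ in all remaining rounds.

### 5.2 Regret Upper Bound

**Theorem 1** (Regret for every batch budget)**.** *Under Assumption 1, for all $1\le H\le M$ and $\delta\in(0,1/2]$, `PD-BC` uses a static grid of at most $M$ batches. With probability at least $1-\delta$, and also in expectation,*

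$$R(T)=O\Big(\kappa k\,(d\Lambda^2)^{1-\gamma_H}\,T^{\gamma_H}\Big),\qquad \Lambda=\sqrt{3\log(2/\delta)}+\frac{\sqrt{3L}}{M-H+1}.$$

To optimize over $H$, suppose $T\ge dL$ and define

$$U=\frac{T}{dL},\qquad H_0=\lfloor\log_2\log_4(4U)\rfloor,\qquad \rho=1+(M-H_0)_+,\qquad \Psi=\frac{\sqrt L}{\rho}\,U^{\gamma_M-1/2}.$$

The definition of $H_0$ gives

$$U^{\gamma_H-1/2}\le2\quad\text{whenever }H>H_0.\tag{4}$$

**Corollary 1** (Explicit rates)**.**

*(i) If $T\ge4$ and $M\ge H=\lceil\log_2\log_2T\rceil+1$, then with probability at least $1-\delta$, and in expectation,*

$$R(T)=O\bigg(\kappa\sqrt{mkT}\,\Big(\sqrt{\log(1/\delta)}+\frac{\sqrt{\log(em/k)}}{M-H+1}\Big)\bigg).$$

*(ii) If $T\ge dL$, then for every $M$, the choice $\delta=1/2$ and a suitable $H$ give*

$$\mathbb E[R(T)]=O\big(\kappa\sqrt{mkT}\,(1+\Psi)\big).$$

*In particular, $H_0+\lceil\sqrt L\rceil$ batches give $\mathbb E[R(T)]=O(\kappa\sqrt{mkT})$.*

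Appendix A contains the proofs. With $M=H$, part (i) has the batch budget of `SE-BC`. It removes the $\Delta_{\max}$ term and the factors $\sqrt{\log 2k}$ and $\log\log T$, and it replaces $\log(mT/\delta)$ by $\log(em/(k\delta))$.

## 6 LOWER BOUND

Let $\mathcal R_M$ be the minimax expected regret of $M$-batch policies with adaptive grids, maximized over all $(\mathcal I,r)$ with parameters $m,k,\kappa$.

**Theorem 2** (Adaptive-grid lower bound)**.** *There is a universal constant $C$ such that the following holds whenever $d\ge C$, $T\ge dL$ and $k\ge L^{CM}$. There is a family $\mathcal I$ with linear rewards on which every $M$-batch policy has, for some i.i.d. outcome vectors with Bernoulli coordinates,*

$$\mathbb E[R(T)]=\Omega\Big(\sqrt{mkT}\,\big(1+\sqrt\vartheta\,\Psi\big)\Big),\qquad \vartheta=\min\Big\{1,\frac{\log k}{\rho L}\Big\}.$$

**Corollary 2** (Minimax regret and batch complexity)**.**

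*(i) If $d\ge C$, $T\ge dL$ and $k\ge\max\{L^{CM},(ed)^\rho\}$, then*

$$\mathcal R_M=\Theta\big(\kappa\sqrt{mkT}\,(1+\Psi)\big).$$

*For (ii) and (iii), fix $0<\beta<1\le\beta'$, let $k=\lfloor m^\beta\rfloor$ and $m\le T\le m^{\beta'}$, and let $m$ be large. Constants may depend on $\beta$ and $\beta'$.*

*(ii) For every $M\le\lceil\log_2\log_2T\rceil+1$, we have $\mathcal R_M=\Theta\big(\kappa k(dL)^{1-\gamma_M}T^{\gamma_M}\big)$.*

*(iii) Regret $O(\kappa\sqrt{mkT})$ requires $\Omega(\log^{1/3}T)$ batches, and $O(\log^{1/2}T)$ batches suffice.*

Appendix B contains the proofs. Since $\Psi\ge\sqrt L/\rho$, part (i) shows that for large $d$ and sufficiently large $k$, the minimax rate takes $H_0+\Theta(\sqrt L)$ batches. Part (ii) shows that the logarithm remaining in Corollary 1(i) is necessary at the batch budget of `SE-BC`. The earlier lower bound $\Omega(M^{-2}kd^{1-\gamma_M}T^{\gamma_M})$ of Anonymous (2026) does not need $k$ to be large, but it does not detect these effects.

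## 7 CONCLUSION

We bounded the regret of batched CMAB for every batch budget and showed that the bound is optimal up to a universal constant for large $k$. About $\log_2\log_2T$ batches remove the polynomial loss from batching, and order $\sqrt{\log(m/k)}$ further batches remove the rest.

The lower bound is not tight in every regime. For $k=m^\beta$, the batch complexity of the minimax rate is only located between $\log^{1/3}T$ and $\log^{1/2}T$. For small $k$, Theorem 2 does not apply.

## A PROOFS FOR THE UPPER BOUND

Throughout this appendix, $\kappa=1$.

### A.1 Concentration in terms of expected counts

For $h<H$, write $x_{t,i}=\nu_{t,i}/n_h$ and $E_{t,i}=\sqrt{n_h}\,|\widehat\mu_{t,i}-\mu_i|$. Let $\zeta_{h,i}$ be the smallest nonnegative number such that

$$E_{t,i}\le s+\frac{s}{x_{t,i}}+\frac{\zeta_{h,i}}{\sqrt{x_{t,i}}}\quad\text{for all }t\in[T].\tag{5}$$

**Proposition 1** (Uniform deviation)**.** *For $z\ge0$, $\mathbb P(\zeta_{h,i}>z)\le\delta e^{-z^2/3}$. Consequently, $\mathbb EY_h\le4\delta$, where*

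$$Y_h=\frac1{4k}\Big[\sum_{i\in S^\star}\zeta_{h,i}^2+\sum_i\Big(\frac{\zeta_{h,i}^3}{d}+(\zeta_{h,i}-\ell)_+^2\Big)\Big].$$

*Proof.* Fix $v\in(0,1]$, and regard the super arms as drawn one round at a time. Let $p=p_i(\pi_t)$. By Hoeffding's lemma, the conditional mean of $\exp\big(4v\mathbb 1\{i\in S_t\}(Z_i(t)-\mu_i-v)\big)$ given the past is at most $1-p+pe^{-2v^2}\le e^{-2pv^2/3}$. Hence

$$\exp\Big(4v\sum_{t'\le t}\mathbb 1\{i\in S_{t'}\}(Z_i(t')-\mu_i-v)+\tfrac23v^2\nu_{t,i}\Big)$$

is a supermartingale. If $\widehat\mu_{t,i}\ge\mu_i+v$, the sum is nonnegative, including when the arm is unobserved. Ville's inequality and the symmetric argument give, for every $\nu>0$,

$$\mathbb P\big(\exists t:\ \nu_{t,i}\ge\nu,\ |\widehat\mu_{t,i}-\mu_i|\ge v\big)\le2e^{-2\nu v^2/3}.\tag{6}$$

This is trivial for $v>1$.

Suppose $\zeta_{h,i}>z$. Then for some $t$ and $l\in\mathbb Z$ we have $x=x_{t,i}\in[2^l,2^{l+1})$ and

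$$xE_{t,i}^2>s^2(x+1/x+2)+z^2\ge s^2(|l|+2)+z^2.$$

Apply (6) with $\nu=2^ln_h$ and $v^2=(s^2(|l|+2)+z^2)/(2^{l+1}n_h)$. Summing over $l$ gives

$$\mathbb P(\zeta_{h,i}>z)\le\sum_{l\in\mathbb Z}2(\delta/2)^{|l|+2}e^{-z^2/3}\le\delta e^{-z^2/3}.$$

Integrating the tail gives $\mathbb E\zeta_{h,i}^2\le3\delta$, $\mathbb E\zeta_{h,i}^3\le7\delta$, and $\mathbb E(\zeta_{h,i}-\ell)_+^2\le3\delta e^{-\ell^2/3}\le3\delta/d$. Since $m/d=k$, we get $\mathbb EY_h\le13\delta/4$. □

### A.2 Properties of balanced designs

**Proposition 2** (Existence)**.** *There are designs satisfying (2), and designs satisfying (3).*

*Proof.* The function

$$F(\pi)=\sqrt{n_h}\,\mathbb E_{S\sim\pi}r_{\widehat\mu_t}(S)+\frac1d\sum_i\int_1^{y_i(\pi)}u_i(y)\,\mathrm dy$$

is concave, is finite when all $y_i>0$, and tends to $-\infty$ when some $y_i\to0$. It therefore has a maximizer with positive marginals. There, its derivative toward the point mass at $S$ is nonpositive, which is (3) without the slack $k$. The same argument for $\sum_i\log y_i(\pi)$ gives $\sum_{i\in S}1/y_i\le k$. □

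**Proposition 3** (Gap and coverage)**.** *A balanced design $\pi$ in phase $h$ satisfies*

$$\sqrt{n_h}\operatorname{gap}(\pi)+\sum_{i\in S^\star}\frac{12\Lambda_h}{y_i}\le16\Lambda_hk+kY_h+\sum_{i\in S^\star}\Big(\frac{4s}{x_i}+w_i(y_i)\Big).$$

*Proof.* We drop the indices $t,h$ from $E$ and $\zeta$, and write $w_i=w_i(y_i)$. Apply (3) to $S^\star$, and use Assumption 1 to replace $\widehat\mu_t$ by $\mu$. Since $\sum_ip_i/y_i\le k$, the left side of the claim is at most

$$(12\Lambda_h+1)k+\sum_{i\in S^\star}\Big(E_i+\frac{2s}{x_i}+w_i\Big)+\sum_ip_i\Big(E_i-\frac{2s}{x_i}-w_i\Big).\tag{7}$$

For the first sum, (5), the inequality $\zeta/\sqrt x\le1/x+\zeta^2/4$, and $s\ge1$ give

$$E_i+2s/x_i\le s+4s/x_i+\zeta_i^2/4.$$

For the second sum, let $\lambda=y_i/x_i$. By (5), its $i$-th term is at most $sp_i+e_i$, where

$$e_i=p_i\Big(\frac{\zeta_i-\min\{\lambda,\ell\}}{\sqrt{x_i}}-\frac1{x_i}\Big).$$

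If $\lambda\le\ell$, then

$$e_i\le\frac{\sqrt{y_i}\sqrt\lambda\,(\zeta_i-\lambda)}{d}\le\frac{\sqrt{y_i}\,\zeta_i^{3/2}}{d}\le p_i+\frac{\zeta_i^3}{4d}.$$

If $\lambda>\ell$, maximizing over $x_i$ and using $p_i\le1$ gives $e_i\le(\zeta_i-\ell)_+^2/4$.

Substitute these bounds into (7), and use $\sum_ip_i\le k$ and $2s+2\le4\Lambda_h$. □

### A.3 Charging the prices

**Lemma 1** (Total price of one arm)**.** *Let $x^1>0$ and $x^{j+1}=x^j+y^j/J$ for $j\in[J]$, where $y^j\ge0$. Then*

$$\sum_{j=1}^J\frac{\min\{y^j/x^j,\ell\}}{\sqrt{x^j}}\le\frac{4(J+\ell)}{\sqrt{x^1}}.$$

*Proof.* Put $a=y^j/(Jx^j)$. Then

$$\min\{Ja,\ell\}\le(J+\ell)\min\{a,1\}\le4(J+\ell)\big(1-(1+a)^{-1/2}\big).$$

So the $j$-th term is at most $4(J+\ell)\big((x^j)^{-1/2}-(x^{j+1})^{-1/2}\big)$, and the sum telescopes. □

**Proposition 4** (Gap after a phase)**.** *Let $W_0=0$ and $W_h=W_{h-1}/2+Y_h/12$. For $1\le h<H$, we have $\mathbb EW_h\le2\delta/3$ and*

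$$\operatorname{gap}(\bar\pi_h)\le12k\Lambda_h(3+W_h)/\sqrt{n_h}.$$

*Proof.* The bound on $\mathbb EW_h$ follows from Proposition 1. Let $X_h=\frac1k\sum_{i\in S^\star}1/y_i(\bar\pi_h)$, so that $X_0\le2$.

Let $x_i^j$ be the value of $x_i$ when $\pi^j$ is computed in phase $h$. The first batch of the phase ensures $x_i^j\ge x_i^1\ge y_i(\bar\pi_{h-1})$. The later batches give $x_i^{j+1}=x_i^j+y_i(\pi^j)/J_h$ for $j<J_h$. By Lemma 1, the average price of arm $i$ over the phase is at most

$$4\Lambda_h/\sqrt{x_i^1}\le2\Lambda_h(1+1/x_i^1).$$

Average Proposition 3 over $j$, use the convexity of $1/y$, and divide by $12\Lambda_hk$. This gives

$$\frac{\sqrt{n_h}\operatorname{gap}(\bar\pi_h)}{12\Lambda_hk}+X_h\le\frac32+\frac{X_{h-1}}2+\frac{Y_h}{12}.$$

Both terms on the left are nonnegative. By induction, their sum is at most $3+W_h$. □

### A.4 Schedule properties and proof of the main theorem

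Write $\mathcal B=A^{1-\gamma_H}T^{\gamma_H}=\sqrt{AT}\,(T/A)^{\gamma_H-1/2}$. We must show that $R(T)=O(k\mathcal B)$.

**Adjusting the inputs.** We enforce (1) in three steps.

1. If $M-H>\ell$, lower $M$ to $H+\lfloor\ell\rfloor$. This at most doubles $\Lambda$ and $\mathcal B$.
2. If now $T<64A$, play any survivor throughout. Its regret is at most $2kT\le16k\mathcal B$, and the theorem holds.
3. Otherwise, lower $H$ and $M$ together until $2^{H-1}\le\log_2(T/A)$. If this changes $H$, then $2^H>\log_2(T/A)$. The new $\mathcal B$ is then at most $2\sqrt{AT}$, which is at most twice the old one.

**Proposition 5** (Schedule)**.** *Under (1), the schedule fits in $T$ rounds and $M$ batches. Moreover, $M\le2\mathcal B$, $b_1\le\mathcal B$, and for $h<H$,*

$$b_h\le b_{h+1},\qquad b_{h+1}\Lambda_h/\sqrt{n_h}\le16\cdot2^{h-H}\mathcal B.$$

*Proof.* The number of batches is $1+\sum_{h<H}J_h\le M$. By (1), $H\le\sqrt{T/A}$ and $M-H\le\ell\le A$. Thus $M\le2\sqrt{AT}\le\min\{2\mathcal B,T/4\}$. The first $H-1$ phases take at most $2\sum_{h<H}(b_h+J_h)\le2T/15+T/2<T$ rounds.

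The bounds $b_1\le\mathcal B$ and $b_h\le b_{h+1}$ follow from the definition. Since $J_h\ge(M-H+1)2^{h-H}$, we have $\Lambda_h/\sqrt{n_h}\le2^{H-h}\sqrt{A/b_h}$. Finally, the identity $1/\gamma_{h+1}-1/(2\gamma_h)=1$ gives $b_{h+1}\sqrt{A/b_h}=16\cdot4^{h-H}\mathcal B$. □

*Proof of Theorem 1.* Let $\bar R=\sum_t\operatorname{gap}(\pi_t)$. A phase $h<H$ contributes at most $B_h(\operatorname{gap}(\bar\pi_{h-1})+\operatorname{gap}(\bar\pi_h))$. The last batch contributes at most $b_H\operatorname{gap}(\bar\pi_{H-1})$, because $b_H=T$. All gaps are at most $2k$, and $B_h\le b_h+J_h$. Propositions 4 and 5 therefore give

$$\bar R\le2kb_1+4kM+2\sum_{h=1}^{H-1}b_{h+1}\operatorname{gap}(\bar\pi_h)\le10k\mathcal B+384k\mathcal B\,(3+W),$$

where $W=\sum_{h<H}2^{h-H}W_h$ has mean at most $2\delta/3$. Since $\mathbb ER(T)=\mathbb E\bar R$, the bound in expectation follows.

By Markov's inequality, $W\le1$ with probability at least $1-2\delta/3$. Any $\xi\in[0,1]$ satisfies $\mathbb Ee^\xi\le e^{2\mathbb E\xi}$. Applying this conditionally to each $\operatorname{gap}(S_t)/(2k)$ gives $\mathbb E\exp\big((R(T)-2\bar R)/(2k)\big)\le1$. Hence $R(T)\le2\bar R+2k\log(3/\delta)$ with probability at least $1-\delta/3$. Since $\log(3/\delta)\le A\le\mathcal B$, the theorem follows. □

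*Proof of Corollary 1.* We have $k\mathcal B=\sqrt{mkT}\,\Lambda\,(T/A)^{\gamma_H-1/2}$. In (i), the last factor is at most $2$.

For (ii) with $M\le H_0$, take $H=M$. Then $\Lambda=\Theta(\sqrt L)$, so $k\mathcal B=O(\sqrt{mkT}\,\Psi)$.

For $M>H_0$, take $H=H_0+\lceil(M-H_0)/2\rceil$. Then $\rho/2\le M-H+1\le\rho$, so $\sqrt L/\rho\le\Lambda=O(1+\Psi)$ and $T/A\le U\rho^2$. Also $\rho\le2H+1$. By (4),

$$(T/A)^{\gamma_H-1/2}\le2(2H+1)^{1/(2^H-1)}\le6.$$

Finally, (4) gives $\Psi\le2$ when $M=H_0+\lceil\sqrt L\rceil$. □

## B PROOFS FOR THE LOWER BOUND

We make no attempt to optimize constants.

### B.1 Secret sharing

The following random-code construction is standard (see Chen et al., 2007).

**Lemma 2** (Sharing map)**.** *Let $q\ge10$ and $K=4q$. There is a map $\mathrm{Sh}:\mathbb F_2^q\times\mathbb F_2^q\to\mathbb F_2^K$ with two properties.*

*(i) Distinct inputs have images that differ in more than $K/50$ coordinates.*

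*(ii) For fixed $v$ and uniform $\xi$, any set of at most $K/50$ coordinates of $\mathrm{Sh}(v,\xi)$ is jointly uniform.*

*Proof.* Let $\mathrm{Sh}(v,\xi)=G_1v+G_2\xi$ for uniformly random matrices $G_1,G_2$. At most $2^{0.15K}$ vectors have weight at most $K/50$. So (i) fails with probability at most $2^{2q-0.85K}=2^{-1.4q}$. Property (ii) fails only if a nonempty set of at most $K/50$ rows of $G_2$ sums to zero. This has probability at most $2^{0.15K-q}=2^{-0.4q}$. The two probabilities sum to less than one. □

### B.2 The layered instance

**Parameters.** Let $d'$ be the largest power of two with $2d'\le d$. Fix deadlines $dL\le\tau_0\le\dots\le\tau_M=T$ and powers of two $D_0,\dots,D_{M-1}$ with

$$\max\{2^{48},\log_2d\}\le D_j\le d',\qquad \prod_{j=0}^{M-1}(10^8D_j)\le k.\tag{8}$$

Set $q_M=10^6M$. For $j=M-1,\dots,0$, set $K_j=4q_{j+1}$ and $q_j=K_j(D_j+\log_2(d'/D_j))$. Let $\mathrm{Sh}_j$ be the map of Lemma 2 for $q=q_{j+1}$. Define

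$$\Delta_j=\sqrt{\frac{d'\log D_j}{24000\,\tau_j}}\le\frac12,\qquad R_0=\frac{k}{100\sum_{j<M}(\Delta_j\tau_{j+1})^{-1}},\qquad N_j=\Big\lceil\frac{50R_0}{K_j\Delta_j\tau_{j+1}}\Big\rceil.$$

Since $2K_{j+1}\le K_j\le8D_{j+1}K_{j+1}$, condition (8) gives $\sum_jK_j\le k/2$. Hence $\sum_jK_jN_j\le k$.

**Base arms.** Layer $j\in\{0,\dots,M-1\}$ has $K_j$ blocks. Each block is an array of $d'$ coins with $D_j$ columns and $d'/D_j$ rows. Coin $e$ has an unknown sign $\sigma_e\in\{\pm1\}$. In each round it produces an independent toss $X_e\in\{\pm1\}$ with mean $\sigma_e\Delta_j$.

For $\chi\in\{\pm1\}$, the *literal* $(e,\chi)$ consists of $N_j$ base arms, all with outcome $(1+\chi X_e)/2$. The literal is *true* if $\chi=\sigma_e$, and its arms then have mean $(1+\Delta_j)/2$. Otherwise they have mean $(1-\Delta_j)/2$. This uses $2d'\sum_jK_jN_j\le m$ base arms. Any others are left unused.

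**Super arms.** A *key* for layer $j<M$ lists, for each block, a row $a$ and polarities $\chi_1,\dots,\chi_{D_j}\in\{\pm1\}$. It thereby names one literal $((a,u),\chi_u)$ in each column $u$ of each block. We identify these keys with $\mathbb F_2^{q_j}$, and also call the elements of $\mathbb F_2^{q_M}$ keys.

Given a key $v_0$, the family $\mathcal I(v_0)$ consists of the super arms built as follows. For $j=0,\dots,M-1$:

1. Choose one column in each block of layer $j$, so that the vector of column parities equals $\mathrm{Sh}_j(v_{j+1},\xi)$ for some $v_{j+1}$ and $\xi$. This determines $v_{j+1}$.
2. Include the literals that $v_j$ names in the chosen columns.

A super arm $S$ has size at most $k$ and determines keys $v_1(S),\dots,v_M(S)$. Playing it reveals one toss in each block.

**Prior.** The signs and a key $V_M$ are independent and uniform. For $j=M-1,\dots,0$, we generate $V_j$ from $V_{j+1}$ with fresh randomness:

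1. Draw shares $(c_g)_{g\le K_j}=\mathrm{Sh}_j(V_{j+1},\xi)$ with $\xi$ uniform.
2. In block $g$, draw a uniform row, and a uniform *planted column* of parity $c_g$.
3. In that row, let $V_j$ name the true literal in the planted column and the false literal in every other column.

The learner is told $V_0$ and plays on $\mathcal I(V_0)$ with linear rewards.

**Lemma 3** (A wrong key forces a gap)**.** *If $v_b(S)\ne V_b$, then $\operatorname{gap}(S)\ge R_0/\tau_b$.*

*Proof.* Choosing all planted columns gives a super arm with only true literals. It is optimal in every block. Let $j<b$ be the first index with $v_{j+1}(S)\ne V_{j+1}$. By Lemma 2(i), $S$ misses the planted column in more than $K_j/50$ blocks of layer $j$. It uses the correct key $V_j$ there, so those literals are false. Thus $\operatorname{gap}(S)\ge N_j\Delta_jK_j/50\ge R_0/\tau_{j+1}\ge R_0/\tau_b$. □

### B.3 Each batch reveals one key

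Fix $j<M$. Consider a player who is told no key and adaptively tosses coins of layers $j,\dots,M-1$, making at most $\tau_j$ tosses in each block. Let $\mathcal D$ be its history, including its randomness. Let $\Xi$ consist of the keys $V_{j+1},\dots,V_M$ and the signs of the layers after $j$.

The likelihood of $\mathcal D$ factorizes over coins. So, given $(\mathcal D,\Xi)$, the signs of layer $j$ are independent, and the posterior $P_e$ of $\sigma_e$ depends only on the tosses of $e$. The conditional law of $V_j$ therefore has the form $Q(\cdot\mid\mathcal D,V_{j+1})$.

**Lemma 4** (Old samples do not reveal the next key)**.**

$$\mathbb E\max_{v,v'}\mathrm{TV}\big(Q(\cdot\mid\mathcal D,v),\,Q(\cdot\mid\mathcal D,v')\big)\le2e^{-8M}.$$

*Proof.* We drop the index $j$. Call a coin *sharp* if $\min_\chi P_e(\chi)<D^{-1/2}$.

**Few coins are sharp.** Let $n_0=1000\tau/d'$. At most a fraction $10^{-3}$ of the coins are tossed more than $n_0$ times.

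Draw the toss sequence of each coin in advance. Let $\mathcal L_n$ be the likelihood ratio of its true sign to the opposite sign after $n$ tosses. Then $1/\mathcal L_n$ is a martingale of mean one, and $\mathcal L_n$ is a submartingale with

$$\mathbb E\mathcal L_n=\Big(1+\frac{4\Delta^2}{1-\Delta^2}\Big)^n\le e^{6n\Delta^2}\le D^{1/4}\quad\text{for }n\le n_0.$$

A coin that is sharp after $n$ tosses has $\max\{\mathcal L_n,1/\mathcal L_n\}\ge\sqrt D/2$. By Doob's inequality, this happens for some $n\le n_0$ with probability at most $4D^{-1/4}\le10^{-3}$. These events are independent across coins. By Hoeffding's inequality, with probability at least $1-e^{-2K/10^6}$, the fraction of sharp coins in the layer is at most $3\cdot10^{-3}$. Fix such a history $\mathcal D$.

**One block says little about its share.** Given the shares, the blocks of $V_j$ are independent. Let $Q_{g,c}$ be the law of block $g$ when its share is $c$. Let $Q_g^\circ$ be the law obtained by naming the false literal in every column.

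Under $Q_g^\circ$, given the row $a$, the polarities are independent, and $\chi_u$ has law $P_{a,u}(-\,\cdot)$. The density of $Q_{g,c}$ with respect to $Q_g^\circ$ is

$$\frac2D\sum_{u\equiv c\ (\mathrm{mod}\ 2)}\varphi_u,\qquad \varphi_u=\frac{P_{a,u}(\chi_u)}{P_{a,u}(-\chi_u)}.$$

Given $a$, the $\varphi_u$ are independent under $Q_g^\circ$, with mean one and $\mathbb E|\varphi_u-1|\le2$. If coin $(a,u)$ is not sharp, then also $\mathbb E\varphi_u^2\le\sqrt D$. Use the triangle inequality for the sharp coins and the variance bound for the others. This gives

$$\mathrm{TV}(Q_{g,c},Q_g^\circ)\le\frac2D\,\mathbb E_a\#\{u\equiv c:(a,u)\text{ is sharp}\}+\frac{D^{-1/4}}{\sqrt2}.$$

Let $f_g$ be the fraction of sharp coins in block $g$. Then $\eta_g:=\mathrm{TV}(Q_{g,0},Q_{g,1})\le2f_g+\sqrt2D^{-1/4}$, and so $\sum_g\eta_g\le K/100$.

**Few shares are read.** We can write $Q_{g,c}=(1-\eta_g)Q'_g+\eta_gQ''_{g,c}$ for probability laws $Q'_g$ and $Q''_{g,c}$, where $Q'_g$ does not depend on $c$. So $V_j$ can be generated by putting each block $g$ into a set $\mathcal J$ independently with probability $\eta_g$, and then reading only the shares in $\mathcal J$.

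If $|\mathcal J|\le K/50$, those shares are uniform whatever $V_{j+1}$ is, by Lemma 2(ii). By Hoeffding's inequality, $\mathbb P(|\mathcal J|>K/50)\le e^{-2K/10^4}$. The expectation in the lemma is thus at most $e^{-2K/10^6}+e^{-2K/10^4}$, and $K\ge4\cdot10^6M$. □

**Lemma 5** (The current key cannot be guessed)**.** *Fix an $M$-batch policy, a round $t$, and $b\in[M]$. Then*

$$\mathbb P\big(t\text{ lies in batch }b,\ \ t_i\le\tau_i\text{ for all }i<b,\ \ v_b(S_t)=V_b\big)\le3Me^{-8M}.$$

*Proof.* For $0\le j\le b$, define a game $\mathsf G_j$. The player tosses coins of layers $j,\dots,M-1$ in $b-1$ batches. By the end of batch $i$, it may have made at most $\tau_i$ tosses in each block. It receives $V_j$ just after batch $j$, which means at the start if $j=0$ and never if $j=b$. Finally it guesses $V_b$. Let $\omega_j$ be the best success probability.

A bandit policy yields a player for $\mathsf G_0$. The player gives up if the policy is about to exceed a deadline or if $t$ is not in batch $b$. Otherwise it outputs $v_b(S_t)$. So the probability in the lemma is at most $\omega_0$.

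Given all the signs, $V_b$ determines $V_M$. Indeed, the planted columns of a layer are those in which its key names a true literal, and they determine the next key. In $\mathsf G_b$, the signs and the guess are jointly independent of $V_M$. Hence $\omega_b\le2^{-q_M}\le e^{-8M}$.

It remains to show that $\omega_j\le\omega_{j+1}+2e^{-8M}$ for $j<b$. Given a player for $\mathsf G_j$, we play $\mathsf G_{j+1}$ as follows, forwarding all its requests on layers after $j$.

1. In batches $1,\dots,j$, simulate layer $j$ with private uniform signs. Let $\mathcal D$ be the player's history.
2. Hand the player a key $V'\sim Q(\cdot\mid\mathcal D,0)$. If $j=b-1$, output its guess.
3. Otherwise the player commits to batch $j+1$. Forward that batch, and then receive $V_{j+1}$.
4. Redraw the signs of layer $j$ from their conditional law in $\mathsf G_j$ given $\mathcal D$, $V_{j+1}$ and $V_j=V'$. Use them for all tosses of layer $j$ from batch $j+1$ on, and output the player's guess.

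The pair $(\mathcal D,\Xi)$ has the same law as in $\mathsf G_j$. In $\mathsf G_j$, the law of the signs of layer $j$ given $(\mathcal D,\Xi,V_j)$ depends on $\Xi$ only through $V_{j+1}$, so step 4 reproduces it. The two experiments thus differ only in whether the key is drawn from $Q(\cdot\mid\mathcal D,0)$ or from $Q(\cdot\mid\mathcal D,V_{j+1})$. By Lemma 4, their total variation distance is at most $2e^{-8M}$. □

### B.4 Crossing argument and comparison grid

**Lemma 6** (Regret at the first crossing)**.** *For some $v_0$, every $M$-batch policy on $\mathcal I(v_0)$ has worst-case expected regret at least $R_0/2$.*

*Proof.* Take any policy, which may depend on $V_0$. Let $I_t$ indicate that the event of Lemma 5 holds for some $b$. Then $\mathbb EI_t\le3M^2e^{-8M}$.

Let $b^\star$ be the first $b\ge1$ with $t_b\ge\tau_b$. It exists because $t_M=\tau_M$. Each round $t\le\lceil\tau_{b^\star}\rceil$ lies in a batch $b\le b^\star$, before which all deadlines were met. If $I_t=0$, Lemma 3 gives $\operatorname{gap}(S_t)\ge R_0/\tau_{b^\star}$. Hence

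$$R(T)\ge R_0\Big(1-\sum_{b=1}^M\frac1{\lceil\tau_b\rceil}\sum_{t\le\lceil\tau_b\rceil}I_t\Big).$$

Taking expectations gives $\mathbb ER(T)\ge R_0(1-3M^3e^{-8M})\ge R_0/2$. So the optimal Bayes regret given $V_0$ averages at least $R_0/2$, and it is at least $R_0/2$ for some value $v_0$. □

*Proof of Theorem 2.* Let $H=\min\{M,H_0\}$, so that $\rho=1+M-H$.

**Deadlines.** Set $\tau_j=dL\cdot4^{H-j}U^{(2-2^{1-j})\gamma_H}$ for $0\le j<H$, and $\tau_j=T$ for $j\ge H$. Then $\tau_0\ge dL$. Since $H\le H_0$, for $j<H$ we have

$$\frac{\tau_{j+1}}{\tau_j}\ge\frac{U^{1/(2^H-1)}}4\ge1,\qquad \frac{\sqrt{\tau_j}}{\tau_{j+1}}=\frac{4\cdot2^{j-H}}{\sqrt{dL}\;U^{\gamma_H}}.$$

For $H\le j<M$, we have $\sqrt{\tau_j}/\tau_{j+1}=(dLU)^{-1/2}$. If $H<M$, then $U^{\gamma_M}\le2\sqrt U$ by (4). So in all cases

$$\frac{\sqrt{\tau_j}}{\tau_{j+1}}\le\frac{8\cdot2^{-(H-j)_+}}{\sqrt{dL}\;U^{\gamma_M}}.\tag{9}$$

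**Columns.** Let $D_j$ be the least power of two that is at least

$$\max\Big\{2^{48},\ \log_2d,\ \exp\big(\tfrac12\vartheta L\,2^{-(H-j)_+}\big)\Big\}.$$

For $d\ge C$ with $C$ large, $D_j\le d/4\le d'$. Since $\sum_{j<M}2^{-(H-j)_+}\le\rho$,

$$\sum_{j<M}\log(10^8D_j)\le O(M\log L)+\tfrac12\vartheta L\rho\le\log k,$$

where the last step uses $k\ge L^{CM}$ and the definition of $\vartheta$. So (8) holds.

**Regret.** We have $d'\log D_j\ge\frac18\vartheta dL\,2^{-(H-j)_+}$. Together with (9), this gives

$$\sum_{j<M}\frac1{\Delta_j\tau_{j+1}}=O\bigg(\frac{\sum_{j<M}2^{-(H-j)_+/2}}{\sqrt\vartheta\,dL\,U^{\gamma_M}}\bigg)=O\Big(\frac{\rho}{\sqrt\vartheta\,dL\,U^{\gamma_M}}\Big).$$

Therefore $R_0=\Omega(\sqrt\vartheta\,kdL\,U^{\gamma_M}/\rho)=\Omega(\sqrt{mkT}\sqrt\vartheta\,\Psi)$. If $\sqrt\vartheta\,\Psi\ge1$, Lemma 6 proves the theorem.

Otherwise we use the lower bound of Kveton et al. (2015). On $\lfloor d\rfloor\ge2$ disjoint super arms of size $k$, with linear rewards, Bernoulli outcomes and $T\ge d$, even fully sequential policies have worst-case regret $\Omega(\sqrt{mkT})$. □

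*Proof of Corollary 2.* Multiplying the linear rewards by $\kappa$ multiplies the regret by $\kappa$. In (i), $\vartheta=1$, so Theorem 2 matches Corollary 1(ii).

In (ii) and (iii), each of $L$, $\log k$, $\log U$ and $\log T$ is $\Theta(\log m)$. Hence, for large $m$, Theorem 2 applies to every $M\le\log^{1/3}m$.

In (ii), $H_0\ge\log_2\log_2T-O(1)$, so $\rho=O(1)$ and $\vartheta=\Omega(1)$. Both bounds are then of order $\kappa\sqrt{mkT}\,\Psi=\Theta(\kappa k(dL)^{1-\gamma_M}T^{\gamma_M})$.

In (iii), for $M\le\log^{1/3}m$, the bound $\rho\le2M$ gives $\sqrt\vartheta\,\Psi=\Omega(\sqrt{\log m}/M^{3/2})$. This is bounded only if $M=\Omega(\log^{1/3}m)$. Sufficiency follows from Corollary 1(ii). □

## C IMPLEMENTATION FOR LINEAR REWARDS

Suppose the rewards are linear and an oracle maximizes any linear function over $\mathcal I$. Pruning then deletes no super arm, and $m$ oracle calls identify the base arms that lie in no super arm.

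We use the following guarantee of Jaggi (2013, Theorem 2). For a concave function with $G$-Lipschitz gradient on a compact convex set of diameter $D$, the Frank–Wolfe method reaches duality gap $\varepsilon$ within $O(1+GD^2/\varepsilon)$ linear optimizations.

By (2), $x_i\ge1/(2mT)$ after the first batch. In $u_i$, replace $1/y$ by $1/\max\{y,\epsilon\}$. The function $F$ of Proposition 2 becomes a concave function of the marginal vector whose gradient is $\operatorname{poly}(m,T,s,1/\epsilon)$-Lipschitz. Its duality gap is at most $k$ exactly when (3) holds for the modified $u_i$. Frank–Wolfe finds such a point, as an explicit mixture of super arms, with polynomially many oracle calls.

Apply the modified inequality (3) to a super arm containing $i$. It gives $1/\max\{y_i,\epsilon\}\le P$ for some $P=\operatorname{poly}(m,T,s)$ that does not depend on $\epsilon$. Choosing $\epsilon=1/(2P)$ forces $y_i>\epsilon$ for every $i$, so the design is balanced. The same procedure with $u_i(y)=1/y$ and no reward term yields (2). Thus `PD-BC` runs in time $\operatorname{poly}(m,T,\log(1/\delta))$ given the oracle.
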